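\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Per}{Per}

\title{The Price of Safety for Gaussian Processes in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe active learning with Gaussian processes (GPs) explores an unknown system along trajectories that are certified by a bound on the posterior supremum. We determine how many measurements this takes. Let $n(r)$ be the number of arbitrary linear measurements needed to learn the process uniformly to accuracy $r$ when there is no safety constraint. For every continuous GP, our algorithm safely learns the reachable safe region to tolerance $h$ in $O(1+\sum_{j\ge0}n(c\,2^jh))$ rounds on average, with absolute constants. A round measures at no more than two locations and simulates no more than three posterior paths, however strict the safety requirement is. A matching lower bound shows that the sum over scales is necessary in the worst case. When $n(r)$ grows polynomially, safety costs only a constant factor. For Mat\'ern kernels we obtain the optimal number of measurements at every noise level, including the logarithms. The main tool is a new acquisition rule: plot two posterior paths against each other and measure at the endpoints of a random edge of the convex hull. Maximizing the predictive variance can be exponentially slower.
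\end{abstract}

\section{INTRODUCTION}

In active learning, experiments are chosen one after another so that few of them suffice. On a physical system they must also avoid dangerous operating conditions, which are themselves unknown. Safe active learning models the safety indicator by a Gaussian process (GP) and allows only experiments of small posterior risk \citep{schreiter}. In a dynamical system this requirement covers the whole trajectory leading to a measurement \citep{zimmer}.

\citet{tebbe} made the safety check cheap. They use the Borell-TIS inequality to bound the risk by two numbers, the typical size of the posterior supremum and the maximal posterior variance. Their purpose is to obtain more exploration from a fixed budget. This leads to two questions. How many measurements does safe exploration need, compared with learning without any constraint? And where should they be taken?

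The two numbers in their certificate show what is difficult. The usual acquisition rule maximizes the predictive variance, so it targets only the second number. The supremum depends on all the correlations of the posterior, and it can stay large while the variance rule measures elsewhere. Nor can we compute a good design in advance, because its points may not be safely reachable.

This paper answers both questions without assumptions of stationarity, smoothness or dimension. The contributions are as follows.
\begin{itemize}
\item We introduce \emph{hull edge sampling}, an acquisition rule that needs two posterior paths. The measurement it selects is informative about every experiment that would shrink the expected supremum (Theorem~\ref{thm:hull}).
\item We derive a \emph{safe learner for every continuous GP}. Its number of rounds is bounded by the cost of unconstrained learning, summed over dyadic accuracies (Theorem~\ref{thm:main}).
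\item We prove a \emph{matching lower bound} for all safe learners (Theorem~\ref{thm:lower}).
\item We show that \emph{safety costs only a constant factor} for a broad class of GPs, with or without noise (Corollary~\ref{cor:free}). This gives the exact order of the cost for Mat\'ern kernels (Section~\ref{sec:matern}).
\end{itemize}

\section{PRELIMINARIES}

\subsection{Gaussian processes (GPs)}

Let $f=\mu_0+X$ be a GP with continuous paths on a compact metric space $\X$, with mean $\mu_0$. Fix a risk level $\alpha\in(0,1/4]$ and put $z=\sqrt{2\log(3/\alpha)}$. For a centered GP $Z$ write
\[
w(Z)=\E\sup_x|Z_x|,\qquad \sigma(Z)=\sup_x\sqrt{\Var Z_x},\qquad b(Z)=w(Z)+z\,\sigma(Z).
\]
We call $b(Z)$ the \emph{band} of $Z$. It is subadditive and homogeneous. We use four standard facts \citep{bogachev,blm}. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

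\begin{description}
\item[(F1) Borell-TIS and Poincar\'e inequalities.] Each of the two events $\pm(\sup|Z|-w(Z))>u$ has probability at most $e^{-u^2/(2\sigma(Z)^2)}$, and $\Var(\sup|Z|)\le\sigma(Z)^2$.
\item[(F2) Anderson's inequality.] Let $q$ be a continuous seminorm. A deterministic shift of $Z$ does not increase $P(q(Z)\le u)$. If $Z'$ is centered and $\Cov Z\preceq\Cov Z'$, then $P(q(Z)>u)\le P(q(Z')>u)$. In particular, conditioning does not increase $w$, $\sigma$ or $b$.
\item[(F3) Sudakov's inequality.] If $k$ of the variables $Z_x$ have pairwise $L^2$ distances at least $s$, then $w(Z)\ge c\,s\sqrt{\log k}$.
\item[(F4) Adaptive conditioning.] After adaptively chosen linear measurements, exact or with independent Gaussian noise, the posterior is the Gaussian law that results from fixing the same measurements in advance.
\end{description}

By (F1), $\sup|Z|\le b(Z)$ with probability at least $1-\alpha/3$. Conversely, suppose that $P(\sup|Z|\le u)\ge1-\alpha$. Then $\sigma(Z)\Phi^{-1}(1-\alpha/2)\le u$ and $w(Z)\le u+\sigma(Z)$, so $b(Z)\le Cu$. Thus $b$ is the half-width of the narrowest credible band of constant width, up to an absolute factor.

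Our benchmark is the \emph{profile}
\[
n(r)=\min\Big\{n:\ b\big(X-\E[X\mid \ell_1(X),\dots,\ell_n(X)]\big)\le r\ \text{ for some }\ell_1,\dots,\ell_n\in C(\X)^*\Big\}.
\]
It is finite for $r>0$, non-increasing, and zero for $r\ge b(X)$. The benchmark may use exact values of arbitrary linear functionals, and it ignores safety. By (F2) and (F4), even an adaptive method needs a budget of $n(Cr)$ measurements to estimate $f$ uniformly within $r$ with probability $1-\alpha$.

\subsection{Safe Active Learning}

A point $x$ is safe if $f(x)\ge0$. The learner starts at a seed $v_0$, where it may always stay and measure. It moves along continuous trajectories $\tau$ and measures $f$ at finitely many points on them, with independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise, $\sigma_\varepsilon\ge0$. We write $P_{\rm unsafe}(\tau)$ for the posterior probability that $f<0$ somewhere on $\tau$.

Let $\mathcal S_u$ be the set of points joined to $v_0$ by a path on which $f\ge u$. A learner that returns a set $A$ and an estimate $\mu$ \emph{succeeds at tolerance $h$} if
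\begin{description}
\item[(S1)] every trajectory it travels is safe,
\item[(S2)] $\mathcal S_{3h}\subseteq A\subseteq\{f\ge0\}$, and
\item[(S3)] $|f-\mu|\le h$ on $A$.
\end{description}

For computation, cover $\X$ by $m$ closed, path-connected cells $C_v$, indexed by distinct nodes $v\in C_v$. The seed is one of the nodes. A \emph{chain} is a sequence of cells in which consecutive cells meet. Let $C_v^+$ be the union of the cells that meet $C_v$, and put
\[
\osc(u)=\max_v\sup_{x\in C_v^+}|u(x)-u(v)|.
\]
With $\eta=h/5$, we assume the cells are fine enough that
\begin{equation}\label{eq:mesh}
\osc(\mu_0)\le\eta,\qquad P(\osc(X)>\eta)\le\alpha/3 .
\end{equation}
By continuity such cells exist on any cube, compact manifold or finite metric graph. Our safety guarantees hold on the continuum, and our bound on the number of rounds does not depend on $m$.

\section{RELATED WORK}

Exploration guarantees for safe GP methods go back to \citet{sui} and \citet{turchetta}, whose bounds grow with the size of a discretized safe set. \citet{bottero} work on continuous domains. \citet{prajapat} treat nonlinear dynamics and remove the dependence on the discretization. Their sample complexity is the largest $N$ with $N/(\beta_N\gamma_N)\le C/h^2$. Here $\gamma_N$ is the maximal information gain, $\beta_N$ scales the confidence intervals, $C$ depends on the noise, and $\beta_N\gamma_N$ is assumed to be sublinear. These works give upper bounds and use pointwise variances. They concern a fixed function in a reproducing kernel Hilbert space, while we use the Bayesian model of \citet{zimmer} and \citet{tebbe}. We know of no earlier result that compares safe exploration with the best unconstrained design for a general GP.

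Without a safety constraint, comparing point values with arbitrary linear measurements is a classical theme \citep{novak}. \citet{neumayer} recently showed that $2n$ points match $n$ functionals, up to a constant, for the maximal posterior variance. Uniform error bounds have been derived from the posterior variance by \citet{wang} for stationary kernels and by \citet{winkle} in general. Section~\ref{sec:variance} shows that the variance alone is not a sufficient guide for design.

Several of our ingredients have precedents. Charging measurements to an information budget is the method of \citet{srinivas} and \citet{russovanroy}. \citet{katz} optimize designs for an expected Gaussian supremum in linear bandits, and top-two sampling \citep{russo} selects among maximizers of posterior draws. The proof of Theorem~\ref{thm:hull} combines Cauchy's perimeter formula with a cancellation related to the interpolation proof of the Sudakov--Fernique inequality \citep{chatterjee}. Certifying a far tail by simulating the center of the distribution is the idea of \citet{tebbe}, which we use with a single path.

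\section{SAFE EXPLORATION OF GAUSSIAN PROCESSES}

All proofs are in the supplement.

\subsection{Hull edge sampling (HES)}

Let $Y=(Y_v)_{v\in W}$ be a finite centered Gaussian vector that is not identically zero. In our application, $Y_v$ is the prediction error of a new measurement at $v$. The rule has three steps.
\begin{enumerate}
\item Simulate two independent copies $Y',Y''$ of $Y$.
\item Form the convex hull of the points $\pm(Y'_v,Y''_v)$, $v\in W$, in the plane.
\item Draw an edge $e$ with probability proportional to its length, and select the indices $s,t\in W$ of its endpoints.
\end{enumerate}
A segment counts as a polygon with two edges, and $s=t$ is possible. If the endpoints carry the signs $\epsilon$ and $\epsilon'$, then measurements at $s$ and $t$ reveal the contrast $U_e=\epsilon'Y_t-\epsilon Y_s$.

\begin{theorem}\label{thm:hull}
Let $B$ be any random vector that is jointly Gaussian with $Y$, and let $Y^B=Y-\E[Y\mid B]$. For a fixed edge put $\rho_e=\Var(U_e\mid B)/\Var(U_e)$. Then the edge drawn by HES satisfies
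\[
\E\rho_e\le1-\frac{2}{2+\pi}\left(1-\frac{w(Y^B)}{w(Y)}\right)^2 .
\]
\end{theorem}

Suppose that observing $B$ would halve the expected supremum. Then $B$ explains, on average, a constant fraction of the variance of $U_e$. Mutual information is symmetric, so measuring $U_e$ reveals a constant amount of information about $B$. The rule does not know $B$, and it achieves this for every $B$ at once. It also measures only inside $W$, which is what makes it usable under a safety constraint.

This progress must stop when the information in $B$ is used up. A \emph{reference experiment} is a vector $B=(\ell_1(X),\dots,\ell_p(X))+\varepsilon_B$, where $\ell_i\in C(\X)^*$ and $\varepsilon_B$ is independent nondegenerate Gaussian noise. It is used only in the analysis. Define
\[
I(B)=\frac12\log\frac{\det\Cov B}{\det\Cov\varepsilon_B},\qquad
\I(r)=\inf\big\{I(B):\ b(X-\E[X\mid B])\le r\big\}.
\]

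\begin{lemma}\label{lem:info}
For every $r>0$, we have $\I(2r)\le4\log4\cdot\sum_{j\ge0}n(2^jr)$.
\end{lemma}

\subsection{Safe hull exploration (SHE)}

Algorithm~\ref{alg:she} grows a region outward from the seed until the certificate is about to fail. If a large variance is the cause, it measures at the offending node. If a large supremum is the cause, it applies HES to the region. Each selected node is measured
\[
J=\max\Big\{1,\Big\lceil(40\sigma_\varepsilon/h)^2\big(\sqrt{2\log(2m)}+z\big)^2\Big\rceil\Big\}
\]
times. The average has noise variance $\varsigma^2=\sigma_\varepsilon^2/J$. Without noise, $J=1$.

\begin{algorithm}[ht]
\caption{Safe hull exploration}\label{alg:she}
\begin{algorithmic}
\Require Risk level $\alpha$, tolerance $h=5\eta$, seed $v_0$, cells satisfying \eqref{eq:mesh}.
\Loop
\State Compute the posterior mean $\mu$ and standard deviation $s$. Write $Z=f-\mu$.
\If{$\mu\ge h$ on $C_{v_0}$}
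\State $A\gets$ union of the cells joined to $C_{v_0}$ by a chain on which $\mu\ge h$
\State List their nodes $v_0,\dots,v_K$ in breadth-first order.
\Else
\State $A\gets\emptyset$, $K\gets0$
\EndIf
\State Simulate one copy $Z'$ of $Z$ at $v_0,\dots,v_K$.
\State $k\gets$ first index with $s(v_k)>\eta/z$ or $|Z'_{v_k}|>2\eta$
\If{there is no such index}
\State \Return $A,\mu$
\ElsIf{$s(v_k)>\eta/z$}
\State Select $v_k$.
\Else
\State Select by HES for $Y=(Z_{v_i}+\varsigma g_i)_{i\le k}$, with independent $g_i\sim\mathcal N(0,1)$.
\EndIf
\State Visit the selected nodes on a loop from $v_0$ in $C_{v_0}\cup\dots\cup C_{v_k}$. If $k=0$, stay at $v_0$.
\State Measure $J$ times at each selected node.
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $N$ be the number of \emph{rounds}, meaning iterations that take measurements. The algorithm uses at most $2JN$ measurements and $3N+1$ simulated paths.

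\begin{theorem}\label{thm:main}
For every continuous GP, every $h>0$ and every $\sigma_\varepsilon\ge0$, Algorithm~\ref{alg:she} has the following properties.
\begin{enumerate}
\item[(i)] In each iteration, given any history, the probability of choosing to travel a trajectory with $P_{\rm unsafe}(\tau)>\alpha$ is at most $\alpha/3$.
\item[(ii)] For all integers $t\ge0$, $P(N\ge t)\le e^{2\I(h/40)}(4/5)^t$. In particular,
\[
\E N\ \le\ 5+9\,\I(h/40)\ \le\ 5+50\sum_{j\ge0}n(2^jh/80).
\]
\item[(iii)] The algorithm succeeds at tolerance $h$ with probability at least $1-\alpha(\E N+2)$.
\end{enumerate}
\end{theorem}

The risk level enters the bound in (ii) only through $z$. A small risk for the whole run is therefore obtained by lowering $\alpha$; see Section~\ref{sec:matern}.

\subsection{Lower bound}

An unconstrained design pays for the final accuracy only, whereas Theorem~\ref{thm:main} pays for all coarser accuracies too. In general, every safe learner has to do so.

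\begin{theorem}\label{thm:lower}
Let $\Lambda\ge1$ and $\beta=480\Lambda$. Let $n_0\ge n_1\ge\dots\ge n_{D-1}\ge\max\{z^2,2\log D\}$ be integers, and put $n_D=0$. There are a continuous GP on a finite metric graph, a seed, and $r>0$ with the following properties.
\begin{enumerate}
\item[(i)] For $0\le j\le D$, $n(\beta^jr)\le n_j$, and point measurements attain these bounds.
\item[(ii)] Let $h=\Lambda r$ and $\sigma_\varepsilon=0$. For every adaptive, randomized learner,
\[
P\Big(\text{\rm (S1) and (S2) hold, with at most }\tfrac12\textstyle\sum_jn_j\text{\rm\ measurements}\Big)\le2De^{-n_{D-1}/2}.
\]
\end{enumerate}
\end{theorem}

Take $\Lambda=80$, so that $\beta<2^{16}$. On this GP, Theorem~\ref{thm:main} gives $\E N\le5+800\sum_jn_j$. If $\alpha\sum_jn_j$ is small, the algorithm succeeds with high probability, and the two theorems agree up to an absolute factor. Hence the sum over scales is the minimax cost of safe exploration for every such profile.

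For example, let $n_j=n$ for all $j<D$. Then $n$ point measurements suffice without the constraint, and about $nD$ are needed with it.

\subsection{Comparison with unconstrained designs}

Theorem~\ref{thm:lower} concerns the worst GP with a given profile. The next bound holds for each individual GP and accounts for noise.

\begin{theorem}\label{thm:noise}
Let $n_*=n(\sqrt2h)\ge1$. Suppose that the centered posterior after $M$ point measurements with noise variance $\sigma_\varepsilon^2$ has band at most $h$ on $\X$. However the locations were chosen,
\[
M\ \ge\ c\,n_*\left(1+\frac{\sigma_\varepsilon^2(z^2+\log n_*)}{h^2}\right).
\]
\end{theorem}

Comparing this with $2J\,\E N$ gives the following corollary.

\begin{corollary}\label{cor:free}
Suppose that $n_*\ge1$ and $\sum_{j\ge0}n(2^jh/80)\le\kappa n_*$. If $\sigma_\varepsilon>0$, suppose also that $\log(2m)\le\kappa(z^2+\log n_*)$. Then the expected number of measurements of Algorithm~\ref{alg:she} is at most $C\kappa^2$ times the size of the smallest unconstrained design with band at most $h$ on $\X$.
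\end{corollary}

The first condition holds with $\kappa$ independent of small $h$ whenever $n(r)\asymp r^{-a}\log^{a'}(1/r)$ with $a>0$. The second then holds if the number of cells is polynomial in $1/h$.

\section{EXAMPLES}

\subsection{Mat\'ern kernels}\label{sec:matern}

Let $\X=[0,1]^d$, let $\mu_0$ be Lipschitz, and let the kernel be Mat\'ern with any smoothness $\nu>0$. In this subsection constants depend on $d$, the kernel and the Lipschitz constant.

\begin{corollary}\label{cor:matern}
Let $h\le c$ and $L=\log(1/(\alpha h))$. With a suitable grid of cells, the expected number of measurements of Algorithm~\ref{alg:she} is at most a constant times
\[
\left(1+\frac{\sigma_\varepsilon^2L}{h^2}\right)\left(\frac{L}{h^2}\right)^{d/(2\nu)} .
\]
Every design with band at most $h$ on $\X$, safe or not, needs at least a constant times this number.
\end{corollary}

For $\delta\in(0,1)$, the choice $\alpha=(\delta h)^C$ makes the whole run succeed with probability at least $1-\delta$, and $L\asymp\log(1/(\delta h))$.

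\subsection{Failure of the variance rule}\label{sec:variance}

Let $p$ be large, $h=\sqrt p/2$, $\alpha=p^{-2}$ and $\sigma_\varepsilon=0$. Let $\X$ be a star with the seed at its center. The process $X$ vanishes at the center and is linear on each spoke. For every $u\in\{\pm1\}^p$, one tip carries $\langle\xi,u\rangle/\sqrt p$, where $\xi\sim\mathcal N(0,I_p)$. Another $M=\lfloor e^{cp}\rfloor$ tips carry independent $\mathcal N(0,2)$ variables. The prior mean is a constant so large that the safety constraint is inactive.

The variance rule spends its first $M$ measurements on the independent tips. Throughout this time, the expected posterior supremum is at least $\E\|\xi\|_1/\sqrt p=\sqrt{2p/\pi}>h$.

Observing $\xi$ instead leaves a band of at most $\sqrt2(\sqrt{2\log(2M)}+z)\le h/80$, if $c$ is small. Also $b(X)\le3h$. The sum in Theorem~\ref{thm:main} thus has at most eight nonzero terms, each at most $p$. Algorithm~\ref{alg:she} finishes in at most $5+400p$ rounds on average.

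\section{CONCLUSION}

The worst-case cost of safe exploration with a GP is the cost of unconstrained learning, summed over dyadic accuracies. One algorithm attains it for every continuous GP, with three simulated paths per round. For Mat\'ern kernels the safety constraint changes the number of measurements by at most a constant factor.

Our results assume a correctly specified prior. They count measurements and not travel time, and they allow any continuous trajectory. For slowly growing profiles, such as that of the squared exponential kernel, we do not determine whether the sum over scales is needed for that particular kernel. The constants are not optimized, and we have not tested the algorithm on a physical system.

\newpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:hull}}

Write $Y_v=\langle g,a_v\rangle$, where $g$ is a standard Gaussian vector in $\R^p$ that is a linear function of $Y$. Let $\mathcal A=\{\pm a_v:v\in W\}$ and $M=\Cov(g\mid B)^{1/2}$. Then $0\preceq M^2\preceq M\preceq I$, and $Y^B$ has the law of $(\langle g,Ma_v\rangle)_v$. For $u\ne0$,
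\begin{equation}\label{eq:lambda}
\frac{\Var(\langle g,u\rangle\mid B)}{\Var\langle g,u\rangle}=\frac{\langle M^2u,u\rangle}{|u|^2}\le\lambda(u):=\frac{\langle Mu,u\rangle}{|u|^2}\in[0,1].
\end{equation}

The polygon of HES is the convex hull of $G\mathcal A$, where $G$ is a $2\times p$ standard Gaussian matrix. Almost surely $G$ is injective on $\mathcal A$ and maps non-collinear triples of $\mathcal A$ to non-collinear triples. Orient the polygon counterclockwise. An edge is then an ordered pair $e=(a,a')$ in $\mathcal A$. With $u_e=a'-a$, it has length $|Gu_e|$, unit tangent $T_e=Gu_e/|Gu_e|$ and contrast $U_e=\langle g,u_e\rangle$.

\paragraph{Step 1: summation by parts.}
Let $\nu_\theta=(\cos\theta,\sin\theta)$, and let $a(\theta)\in\mathcal A$ maximize $\langle\nu_\theta,Ga\rangle$. An edge with outer normal $\nu_\theta$ has tangent $(-\sin\theta,\cos\theta)$, whose derivative in $\theta$ is $-\nu_\theta$. So at each vertex, the incoming tangent minus the outgoing tangent equals the integral of $\nu_\theta$ over the outer normals at that vertex. For every $p\times p$ matrix $Q$ this gives
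\begin{equation}\label{eq:parts}
\sum_e\langle T_e,GQu_e\rangle=\int_0^{2\pi}\langle\nu_\theta,GQa(\theta)\rangle\,d\theta\le\int_0^{2\pi}\max_{a\in\mathcal A}\langle G^\top\nu_\theta,Qa\rangle\,d\theta .
\end{equation}
For $Q=I$, equality holds and the left side is the perimeter $\Per$. Each $G^\top\nu_\theta$ is standard Gaussian. By Jensen's inequality, (F1) and $w(Y)\ge\sqrt{2/\pi}\,\sigma(Y)$,
\begin{equation}\label{eq:per}
\E\Per=2\pi w(Y),\qquad \E\Per^2\le4\pi^2\big(w(Y)^2+\sigma(Y)^2\big)\le4\pi^2\Big(1+\frac\pi2\Big)w(Y)^2 .
\end{equation}

\paragraph{Step 2: cancellation on each edge.}
Fix distinct $a,a'\in\mathcal A$. Put $u=a'-a$, and let $\Pi$ be the orthogonal projection onto $u^\perp$. Let $\mathcal E$ be the event that $(a,a')$ is an edge. If the line through $a$ and $a'$ contains a point of $\mathcal A$ outside the segment $[a,a']$, then $\mathcal E$ is a null event. Assume that it does not.

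Condition on $Gu$. This fixes $T=Gu/|Gu|$ and its clockwise rotation $\nu$ by a right angle. The matrix $G\Pi$ is independent of $Gu$, and $T,\nu$ are orthonormal. Hence $T^\top G\Pi$ and $\nu^\top G\Pi$ are conditionally independent centered Gaussian vectors. Since $\nu^\top Gu=0$, we have $\nu^\top G=\nu^\top G\Pi$. Up to a null set, therefore,
\[
\mathcal E=\{\nu^\top G\Pi(a''-a)\le0\ \text{ for all }a''\in\mathcal A\},
\]
which is conditionally independent of $T^\top G\Pi$. Now $Mu=\lambda(u)u+\Pi Mu$, so
\[
\langle T,GMu\rangle=\lambda(u)|Gu|+T^\top G\Pi Mu .
\]
The last term has zero expectation on $\mathcal E$. Sum over all ordered pairs and apply \eqref{eq:parts} with $Q=M$:
\begin{equation}\label{eq:key}
\E\sum_e\lambda(u_e)|Gu_e|=\E\sum_e\langle T_e,GMu_e\rangle\le2\pi w(Y^B).
\end{equation}

\paragraph{Step 3: normalization.}
Let $S=\sum_e(1-\lambda(u_e))|Gu_e|$, so that $0\le S\le\Per$. By \eqref{eq:per} and \eqref{eq:key}, $\E S\ge2\pi(w(Y)-w(Y^B))\ge0$. HES draws $e$ with probability $|Gu_e|/\Per$. By \eqref{eq:lambda} and the Cauchy--Schwarz inequality,
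\[
1-\E\rho_e\ge\E\frac S{\Per}\ge\frac{(\E S)^2}{\E[S\Per]}\ge\frac{(\E S)^2}{\E\Per^2}\ge\frac{(1-w(Y^B)/w(Y))^2}{1+\pi/2}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:info}}

Put $n_j=n(2^jr)$, and let $j_*$ be the first index with $n_j=0$. For a finite-dimensional space $F$ of variables $\ell(X)$, write $P_FX=\E[X\mid F]$. This is the orthogonal projection of each $X_x$ onto $F$.

We first make the optimal measurements nested. Group the indices $j<j_*$ by the value of $\lfloor\log_2n_j\rfloor$. Let $E_j$ be the span of optimal measurements for the smallest index in the group of $j$. Put $F_j=\sum_{j\le i<j_*}E_i$, so that $F_0\supseteq\dots\supseteq F_{j_*}=\{0\}$. The group with value $q$ contributes one space, of dimension less than $2^{q+1}$. Hence
\[
\dim F_j\le4n_j,\qquad b(X-P_{F_j}X)\le2^jr\qquad(0\le j\le j_*).
\]
Let $H_j$ be the orthogonal complement of $F_{j+1}$ in $F_j$. The process $P_{H_j}X$ is a projection of $X-P_{F_{j+1}}X$, so (F2) gives $b(P_{H_j}X)\le2^{j+1}r$.

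Let $B$ observe an orthonormal basis of each $H_j$, with independent noise of variance $1/(16^{j+1}-1)$. Each basis variable then has posterior standard deviation $4^{-(j+1)}$ and contributes $(j+1)\log4$ to $I(B)$. Thus $X-\E[X\mid B]$ has the law of
\[
(X-P_{F_0}X)+\sum_{j<j_*}4^{-(j+1)}P_{H_j}X,
\]
whose band is at most $r+\sum_j2^{-(j+1)}r\le2r$. Finally,
\[
I(B)=\log4\sum_j(j+1)\dim H_j=\log4\sum_j\dim F_j\le4\log4\sum_jn_j .\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:main}}

Fix an iteration and condition on the history before it. Set $k=K+1$ if the algorithm returns.

\paragraph{Step 1: one simulated path suffices.}
Let $k_\sigma$ be the first index $i$ with $s(v_i)>\eta/z$, or $K+1$ if there is none. Always $k\le k_\sigma$. For $i<k_\sigma$ put $w_i=\E\max_{j\le i}|Z_{v_j}|$. Let $k_-$ and $k_+$ be the first indices $i<k_\sigma$ with $w_i>\eta$ and $w_i>3\eta$, respectively, each set to $k_\sigma$ if there is none. These indices are determined by the history.

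Before $k_\sigma$, all standard deviations are at most $\eta/z$. By (F1), a maximum over such nodes exceeds its mean by more than $\eta$ with probability at most $e^{-z^2/2}=\alpha/3$. The same bound holds for falling short by more than $\eta$. Now $k<k_-$ implies $\max_{j<k_-}|Z'_{v_j}|>2\eta\ge w_{k_--1}+\eta$. Likewise, $k>k_+$ implies $k_+<k_\sigma$ and $\max_{j\le k_+}|Z'_{v_j}|\le2\eta<w_{k_+}-\eta$. Hence
\begin{equation}\label{eq:k}
P(k<k_-)\le\alpha/3,\qquad P(k>k_+)\le\alpha/3 .
\end{equation}

\paragraph{Step 2: safety and correctness.}
For the true residual $Z=f-\mu$, consider the event
\[
\mathcal G=\Big\{\max_{j<k_+}|Z_{v_j}|\le4\eta\ \text{ and }\ \osc(Z)\le\eta\Big\}.
\]
By (F1), (F2) and \eqref{eq:mesh}, its posterior probability is at least $1-2\alpha/3$. It is independent of the simulations in this iteration. On $\mathcal G\cap\{k\le k_+\}$,
\begin{equation}\label{eq:band}
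|f-\mu|\le5\eta=h\quad\text{on }\bigcup_{j<k}C_{v_j}^+ .
\end{equation}

Suppose that $1\le k\le K$. By the breadth-first order, the union in \eqref{eq:band} contains $C_{v_0},\dots,C_{v_k}$. These cells form a path-connected set on which $\mu\ge h$, so the loop exists and is safe. If $k=0$, the learner does not move. Together with \eqref{eq:k}, this proves (i).

Suppose that $k=K+1$. The union then contains $C_{v_0}$ and every cell that meets $A$. So (S3) holds and $A\subseteq\{f\ge0\}$. Moreover, $A$ contains every chain that starts at $C_{v_0}$ and on which $f\ge2h$: by induction, \eqref{eq:band} gives $\mu\ge h$ on each successive cell.

\paragraph{Step 3: progress in one iteration.}
Fix a reference experiment $B$ whose residual $R=X-\E[X\mid B]$ has $b(R)\le h/40=\eta/8$. By (F4), $f$ and $B$ are jointly Gaussian given the history.

Fix a value $k\le K$, and let $Y=(Z_{v_i}+\varsigma g_i)_{i\le k}$ be the prediction errors of new averaged measurements. Then $Y^B$ is the sum of $(\varsigma g_i)_i$ and an independent vector whose covariance is dominated by that of $R$ at these nodes. By (F2) and the choice of $J$,
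\begin{equation}\label{eq:ref}
b(Y^B)\le b(R)+\varsigma\big(\sqrt{2\log(2m)}+z\big)\le\eta/4 .
\end{equation}
Let $U$ be the last coordinate of $Y$ if $k=k_\sigma$, and the contrast chosen by HES otherwise. Put $\rho=\Var(U\mid B)/\Var(U)\le1$. Here both variances are conditional on the history and on the simulations. If the algorithm returns, put $\rho=0$.

If $k=k_\sigma\le K$, then $\Var(U)>\eta^2/z^2$, and \eqref{eq:ref} gives $\rho\le1/16$. If $k_-\le k<k_\sigma$, then $w(Y)\ge w_k>\eta\ge4w(Y^B)$, and Theorem~\ref{thm:hull} gives
\[
\E[\rho\mid k]\le1-\frac{2}{2+\pi}\cdot\frac9{16}.
\]
So this last bound holds for every $k\ge k_-$. By \eqref{eq:k} and $\alpha\le1/4$, we have $P(k\ge k_-)\ge11/12$. Therefore
\begin{equation}\label{eq:contract}
\E[\rho\mid\text{history}]\le1-\frac{11}{12}\cdot\frac{9}{8(2+\pi)}<\frac45 .
\end{equation}

\paragraph{Step 4: the information budget.}
Let $\rho_t$ be the value of $\rho$ in iteration $t$, with $\rho_t=0$ for $t>N$. For $t\le N$, let $\Delta_t$ be the determinant of the posterior covariance of $B$ after $t$ rounds. Expanding the determinant of $\Cov(B,U)$ by its two Schur complements gives
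\[
\Var(U)\det\Cov(B\mid U)=\Var(U\mid B)\det\Cov(B).
\]
The measurements of round $t$ determine $U$, so $\Delta_t\le\rho_t\Delta_{t-1}$. The noise $\varepsilon_B$ is independent of $f$ and of the whole run, so $\Delta_t\ge\det\Cov\varepsilon_B$. Hence $\rho_1\cdots\rho_t\ge e^{-2I(B)}$ on $\{N\ge t\}$. With \eqref{eq:contract},
\[
e^{-2I(B)}P(N\ge t)\le\E[\rho_1\cdots\rho_t]\le(4/5)^t .
\]
Take the infimum over $B$ and write $\I=\I(h/40)$. Then
\[
\E N\le\int_0^\infty\min\{1,e^{2\I}(4/5)^t\}\,dt=\frac{2\I+1}{\log(5/4)}\le9\I+5 .
\]
Lemma~\ref{lem:info} and $36\log4<50$ complete the proof of (ii).

\paragraph{Step 5: the whole run.}
Each iteration violates $\mathcal G\cap\{k\le k_+\}$ with conditional probability at most $\alpha$. The expected number of iterations is $\E N+1$, so some iteration does so with probability at most $\alpha(\E N+1)$.

By \eqref{eq:mesh}, with probability at least $1-\alpha/3$ the function $f$ varies by at most $4\eta<h$ on every cell. In that case $f\ge2h$ on every cell that meets a path in $\{f\ge3h\}$. The cells are closed and finite in number, so those meeting such a path from $v_0$ are joined to $C_{v_0}$ by chains among themselves. Step 2 then gives $\mathcal S_{3h}\subseteq A$, which proves (iii). \qed

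\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Construction.}
Put $r=6$ and $h=6\Lambda$, so that $\beta=80h$. For $1\le k\le D$ let $d_k=n_{D-k}$, and let $d_0=0$. Regard $\R^{d_0}\subseteq\dots\subseteq\R^{d_D}$ as coordinate subspaces, with orthogonal projections $P_k$. Take independent $\zeta_k\sim\mathcal N(0,I_{d_k}/d_k)$ and define
\[
\xi_0=0,\qquad\xi_k=\beta(\xi_{k-1}+\zeta_k)=\sum_{i\le k}\beta^{k-i+1}\zeta_i\in\R^{d_k}.
\]
Let $\Theta_k$ be a finite $h$-net of the ball of radius $4\beta^D$ in $\R^{d_k}$. Let $\phi_k\colon[0,1]\to\R^{d_k}$ be a continuous loop in the unit ball from $0$ to $0$. We require it to pass through the coordinate vectors and through a $1/2$-net of the unit sphere.

The graph has vertices $o_0,\dots,o_D$, and the seed is $o_0$. For each $\theta\in\Theta_k$ there is one arc from $o_{k-1}$ to $o_k$, which we say has level $k$. On this arc,
\[
f(k,\theta,t)=4h+\langle\xi_k-\theta,\phi_k(t)\rangle,\qquad t\in[0,1].
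\]
This is a continuous GP, equal to $4h$ at every vertex. By the choice of $\phi_k$,
\begin{equation}\label{eq:arc}
|\xi_k-\theta|\le h\ \Longrightarrow\ f\ge3h\text{ on the arc},\qquad
f\ge0\text{ on the arc}\ \Longrightarrow\ |\xi_k-\theta|\le8h .
\end{equation}
The idea is that the last level predicts all earlier ones, but it can only be reached by learning them in turn.

\paragraph{Proof of (i).}
Let $l=D-j$. The $n_j$ coordinates of $P_l\xi_D$ can be read from point values on an arc of level $D$. Predict $\xi_k$ by $\beta^{k-D}P_{k\wedge l}\xi_D$. The terms $\zeta_i$ with $i\le k\wedge l$ cancel, so the error is
\[
\sum_{i>k\wedge l}\beta^{k-i+1}Q_i\zeta_i ,
\]
where $Q_i=I-P_{k\wedge l}$ for $i\le k$ and $Q_i=-P_{k\wedge l}$ for $i>k$. The coefficients are distinct powers of $\beta$, none larger than $\beta^j$, so their sum is at most $2\beta^j$.

The resulting error in $f$ is therefore at most $2\beta^j\max_i|\zeta_i|$ everywhere, and its standard deviation is at most $2\beta^j/\sqrt{d_1}$. Gaussian concentration gives $\E\max_i|\zeta_i|\le1+\sqrt{2\log D/d_1}\le2$. Since $z^2\le d_1$, the error has band at most $6\beta^j$. The residual of the conditional expectation has smaller covariance than the error of any linear predictor. So (F2) gives $n(\beta^jr)\le n_j$.

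\paragraph{Proof of (ii).}
Fix a level $k$. Run the learner until it first reaches $o_k$ or terminates. In the first case it has traversed an entire arc of level $k$; let $\hat\theta_k$ be the label of that arc. In the second case let $\hat\theta_k$ label the first arc of level $k$ contained in $A$, or a fixed arc if there is none. Let $N_k$ be the number of measurements made until then in the interiors of arcs of level $k$. We claim that
\begin{equation}\label{eq:level}
P\big(N_k\le d_k/2,\ |\xi_k-\hat\theta_k|\le8h\big)\le e^{-d_k/2}.
\end{equation}

Condition on $\xi_1,\dots,\xi_{k-1}$ and on the learner's own randomness. Then $\xi_k$ is Gaussian with covariance $\beta^2I/d_k$. Abort the run if it is about to exceed $d_k/2$ measurements at level $k$. Higher levels have not been accessible, so the run sees only these adaptively chosen linear functionals of $\xi_k$, and they determine $\hat\theta_k$. By (F4), the posterior covariance of $\xi_k$ is $\beta^2/d_k$ times a projection of rank $p\ge d_k/2$. By (F2) and Chernoff's bound with parameter $49/2$, the conditional probability of $|\xi_k-\hat\theta_k|\le8h$ is at most
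\[
P(\chi_p^2\le d_k/100)\le e^{49d_k/200}\,50^{-p/2}\le e^{-d_k/2}.
\]
This proves \eqref{eq:level}.

With probability at least $1-De^{-d_1/2}$, all $|\zeta_i|\le2$. Then all $|\xi_k|\le4\beta^D$, and by \eqref{eq:arc} the set $\mathcal S_{3h}$ contains an entire arc of every level. If (S1) and (S2) also hold, the arc labelled $\hat\theta_k$ is safe for every $k$, so $|\xi_k-\hat\theta_k|\le8h$. By \eqref{eq:level}, outside a further event of probability at most $De^{-d_1/2}$, we then have $N_k>d_k/2$ for all $k$. Summing over $k$ proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:noise}}

Exact measurements at the same locations would also give band at most $h$, so $M\ge n(h)\ge n_*$. It remains to treat the noise term, for $\sigma_\varepsilon>0$.

Let $Z$ be the centered posterior and $k=\lfloor n_*/2\rfloor$. Condition $Z$ successively on its exact values at $k$ points, each of maximal remaining variance. Let $s$ be the largest standard deviation left. These $k$ points and a next maximizer have pairwise $L^2$ distances at least $s$ under $Z$. By (F3), $zs\le h$ and $k+1\ge\sqrt{n_*}$,
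\begin{equation}\label{eq:s}
s^2(z^2+\log n_*)\le Ch^2 .
\end{equation}

Let $X'$ be the residual of the prior given only the $k$ exact values. On the Hilbert space spanned by $X'$, consider the operator $\Omega=\sum_{i\le M}X'_{x_i}\otimes X'_{x_i}$, where $x_i$ are the locations of the noisy measurements. Let $\lambda_i$ be its nonzero eigenvalues. Conditioning also on the noisy data gives the covariance operator $\Gamma=(I+\Omega/\sigma_\varepsilon^2)^{-1}$. Summing the posterior variances at the $x_i$, we find
\[
\sum_i\frac{\lambda_i\sigma_\varepsilon^2}{\lambda_i+\sigma_\varepsilon^2}=\operatorname{tr}(\Gamma\Omega)\le Ms^2 .
\]
So at most $2Ms^2/\sigma_\varepsilon^2$ eigenvalues exceed $\sigma_\varepsilon^2$. Their eigenvectors are linear combinations of point values of $X$.

Observe these combinations and the $k$ points exactly. The residual covariance operator is the projection onto the complement of those eigenvectors, which is dominated by $2\Gamma$. By (F2), the residual has band at most $\sqrt2h$. Hence $n_*\le k+2Ms^2/\sigma_\varepsilon^2$, so $4Ms^2\ge n_*\sigma_\varepsilon^2$. Now apply \eqref{eq:s}. \qed

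\subsection{Proof of Corollary \ref{cor:free}}

The first assumption forces $\kappa\ge1$, so Theorem~\ref{thm:main} gives $\E N\le55\kappa n_*$. The second gives $J\le C\kappa\big(1+\sigma_\varepsilon^2(z^2+\log n_*)/h^2\big)$. Compare $2J\,\E N$ with Theorem~\ref{thm:noise}. \qed

\subsection{Proof of Corollary \ref{cor:matern}}

Constants here depend on the model, as in Section~\ref{sec:matern}. We use two known facts about a regular grid of $M$ points. Exact measurements on the grid leave a standard deviation of at most $CM^{-\nu/d}$ \citep{wuschaback}. The smallest eigenvalue $\lambda$ of the kernel matrix on the grid is at least $cM^{-2\nu/d}$ \citep[Chapter~12]{wendland}.

\paragraph{Upper bound.}
The prior is H\"older continuous in $L^2$, and conditioning shortens $L^2$ distances. Dudley's entropy bound therefore gives a band of at most $CM^{-\nu/d}\sqrt{z^2+\log M}$ for the grid, as in \citet{wang}. Since also $b(X)\le Cz$, we get $n(r)\le C(L/r^2)^{d/(2\nu)}$ for all $r\ge h/80$. Summing a geometric series gives $\E N\le C(L/h^2)^{d/(2\nu)}$.

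By Dudley's bound and (F1), cubes of side $(h/z)^C$ satisfy \eqref{eq:mesh}. Thus $\log(2m)\le CL$ and $J\le C(1+\sigma_\varepsilon^2L/h^2)$.

\paragraph{Lower bound.}
Let $R$ be the residual given any $n$ functionals, and take a grid with $4(n+1)\le M\le C(n+1)$. Conditioning on at most $M/2$ functionals changes the kernel matrix by a matrix of rank at most $M/2$. Its trace therefore remains at least $M\lambda/2$, and some grid point keeps a variance of at least $\lambda/2$.

Apply this repeatedly, each time adding the point just found to the functionals. We obtain $n+2$ points at which $R$ has standard deviations and pairwise $L^2$ distances of at least $\sqrt{\lambda/2}$. By (F3),
\[
b(R)\ge c\,(n+1)^{-\nu/d}\sqrt{z^2+\log(n+2)} .
\]
Take $n=n_*$ and optimal functionals, so that $b(R)\le\sqrt2h$. For small $h$ this gives first $n_*\ge ch^{-d/\nu}$, then $z^2+\log n_*\ge cL$, and finally $n_*\ge c(L/h^2)^{d/(2\nu)}$. Theorem~\ref{thm:noise} completes the proof. \qed

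\end{document}
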